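# When does the margin survive measurement errors? Minimax rates for the direct problem of noisy discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two learning samples are observed with additive noise, and the clean densities satisfy a margin assumption and a Hölder assumption. Loustau and Marteau studied the classification of a clean new observation (the inverse problem) and asked how it compares with that of a noisy one (the direct problem). We show that the direct problem depends on whether deconvolution is a local operation. If it is not, no margin assumption gives fast rates. For ordinary smooth noise, the margin improves the minimax exponent if and only if the reciprocal of the characteristic function is a polynomial. We compute this exponent in all non-polynomial cases, in all cases in dimension one, and on explicit ranges otherwise. Quasi-analytic noise, such as Gaussian or Cauchy noise, always gives fast rates. Finally, either problem can be polynomially harder than the other.

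## 1. Introduction

Discriminant analysis with errors in variables starts from two independent samples
$$Z_j^{(i)}=X_j^{(i)}+\varepsilon_j^{(i)},\qquad j=1,\dots,n_i,\quad i=1,2,$$
with $n_1=n\le n_2=m$. The $X_j^{(1)}$ and $X_j^{(2)}$ are i.i.d. with Lebesgue densities $f$ and $g$ on $\mathbb R^d$. The errors are i.i.d. with density $\eta$, independently of the $X_j^{(i)}$. A classifier is a subset $G$ of $K=[0,1]^d$, on which the first population is chosen. Throughout, we write
$$\nu=f-g,\qquad u=\nu*\eta .$$

The target depends on the observation to be classified. If it is clean, the Bayes rule is $G_K^\star=\{x\in K:\nu(x)\ge0\}$, and the excess risk of $G$ is $\frac12\int_{G\Delta G_K^\star}|\nu|$. This is the *inverse problem*. If it is measured in the same way as the learning samples, the Bayes rule is $G_K^\eta=\{z\in K:u(z)\ge 0\}$, and the excess risk is $\frac12\int_{G\Delta G_K^\eta}|u|$. This is the *direct problem*.

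Without noise, Mammen and Tsybakov [12] and Audibert and Tsybakov [1] showed that a margin assumption can produce *fast rates*, of order $n^{-\tau}$ with $\tau>1/2$. Loustau and Marteau [10] obtained such rates for the inverse problem, and asked whether the two problems are equivalent or at least comparable. In [11, Section 5] they identified the open question behind this one: how does the margin assumption interact with the noise? The assumption concerns $\nu$, whereas the direct problem involves the small values of $u$.

We find three regimes.

* **Non-local noise destroys the margin.** The function $u$ can vanish on a ball although $\nu$ is bounded away from zero on $K$. Fast rates are impossible, whatever the margin and the smoothness.
* **Differential noise transmits the margin**, with a smaller exponent. This is the case where deconvolution is a differential operator.
* **Quasi-analytic noise creates a margin.** Fast rates hold in every dimension and for every smoothness.

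In particular, the degree of ill-posedness does not determine the rate. Take $d=1$, smoothness $2$ and margin exponent $1$. The minimax rate of the direct problem is $n^{-16/27}$ for Laplace noise, and $n^{-4/9}$ for every proper mixture of two centered Laplace laws with different scales. All these characteristic functions decay like $|\xi|^{-2}$. For symmetric stable noise, fast rates hold exactly when the index is at least $1$.

Direct and inverse formulations have been compared for signal detection in [8], and regression with a noisy new covariate is studied in [3]. Neither involves a margin. Fast rates for Gaussian mixtures are obtained in [18], where the margin is assumed for the observed variable.

Our proofs borrow several ideas from analysis. We use the sublevel set estimates of Carbery, Christ and Wright [2]; see [16] for the difficulties that arise with the Laplacian. Sublevel estimates in quasi-analytic classes are classical [13]. The construction for non-local noise was suggested by the flexibility of fractional equations [4]. A similar division according to locality occurs for stationary Gaussian processes [9].

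Section 2 gives the assumptions and the lower bounds. Section 3 contains the transfer of the margin, the upper bounds and the comparison of the two problems. Section 4 summarizes the rates and the cases left open. Proofs are in Section 5 and the Appendix.

## 2. Lower bounds

### 2.1. Model setting

We write $|B|$ for Lebesgue measure, $\langle x\rangle=(1+|x|^2)^{1/2}$, $\mathcal F[w](\xi)=\int e^{-i\xi\cdot x}w(x)\,dx$ and $\Phi=\mathcal F[\eta]$. Let $\lfloor\gamma\rfloor$ be the largest integer strictly below $\gamma>0$. The norm $\|\nu\|_\gamma$ is the maximum of the sup norms of the derivatives of order at most $\lfloor\gamma\rfloor$ and of the $(\gamma-\lfloor\gamma\rfloor)$-Hölder constants of those of order $\lfloor\gamma\rfloor$.

**Margin assumption.** For some $\alpha\in(0,\infty]$ and $t_0>0$,
$$|\{x\in K:|\nu(x)|\le t\}|\le (t/t_0)^\alpha,\qquad 0<t<t_0 .$$

**Plug-in assumption.** We have $f,g\le M$ and $\|\nu\|_\gamma\le L$.

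For $\alpha=\infty$, the Margin assumption means that $|\nu|\ge t_0$ on $K$. Let $\mathcal P$ be the class of pairs satisfying both assumptions. Up to the parametrization of the constants, it is the class of [10] for bounded densities and Lebesgue measure. Set
$$\mathcal R_n^{DP}=\inf_{\hat G}\sup_{\mathcal P}\mathbb E\int_{\hat G\Delta G_K^\eta}|u|,\qquad 
\mathcal R_n^{IP}=\inf_{\hat G}\sup_{\mathcal P}\mathbb E\int_{\hat G\Delta G_K^\star}|\nu| .$$
The classifiers may depend on $\eta$. Constants never depend on $n$, on $m\ge n$ or on the pair in $\mathcal P$.

The following condition is in force throughout.

**Noise assumption.** We have $\mathbb E|\varepsilon|^{q_0}<\infty$ for some $q_0\in(0,1]$, and
$$C^{-1}e^{-C\omega(\langle\xi\rangle)}\le|\Phi(\xi)|\le Ce^{-\omega(\langle\xi\rangle)},$$
where $\omega:[1,\infty)\to[0,\infty)$ is nondecreasing and unbounded, and $x\mapsto\omega(e^x)$ is convex.

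**Definition.** The noise is:

* *local* if $\operatorname{supp}v\subset\operatorname{supp}(v*\eta)$ for every $v\in L^1$ such that $v*\eta$ has compact support;
* *quasi-analytic* if $\int_1^\infty\omega(r)r^{-2}\,dr=\infty$;
* *ordinary smooth* if the coordinates split into $p$ blocks of dimensions $d_i$, with $\Phi(\xi)=\prod_{i=1}^p\Phi_i(\xi_i)$, and if for some $\beta_i>0$ and all multi-indices $\mu$,
$$|\Phi_i(\xi_i)|\ge c\langle\xi_i\rangle^{-\beta_i},\qquad|\partial^\mu\Phi_i(\xi_i)|\le C_\mu\langle\xi_i\rangle^{-\beta_i-|\mu|};$$
* *differential* if it is ordinary smooth and $1/\Phi$ is a polynomial.

We put $\bar\beta=\sum_i\beta_i$. The case $p=d$ is the product noise of [10], with a stronger condition on the derivatives of $\Phi$. The case $p=1$ includes isotropic noise.

Quasi-analytic noise is local, because $v*\eta$ cannot have compact support unless $v=0$ (Section 5.2.1). For any other local noise, $1/\Phi$ extends to an entire function. Ordinary smooth noise is local if and only if it is differential. These last two facts are proved in Lemma A.1.

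Thus Laplace laws, the multivariate Laplace law and gamma laws with integer shape are differential. Gamma laws with non-integer shape, the Laplace mixtures above and symmetric stable laws of index below $1$ are not local. Gaussian and Cauchy laws are quasi-analytic.

### 2.2. Lower bounds for the direct problem

For ordinary smooth noise, define $s>0$, $\delta_n$ and $a$ by
$$\sum_{i=1}^p(sd_i-\beta_i)_+=\gamma,\qquad \delta_n=n^{-s/(2s+1)},\qquad 
a=\begin{cases}\dfrac{\alpha\gamma}{\gamma+\bar\beta}&\text{if }\alpha\gamma\le1,\\[3mm]\dfrac1{1/\alpha+\bar\beta}&\text{if }\alpha\gamma>1.\end{cases}\tag{2.1}$$
If the ratios $\beta_i/d_i$ are equal, then $s=(\gamma+\bar\beta)/d$.

**Theorem 1.** *Let $\alpha\in(0,\infty]$ and $\gamma,L,M>0$, and let $t_0$ be small enough. The following hold for large $n$.*

1. *If the noise is not local, then $\mathcal R_n^{DP}\ge cn^{-1/2}$.*
2. *If it is ordinary smooth and not differential, then $\mathcal R_n^{DP}\ge c\delta_n$.*
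3. *If it is differential and*
$$\alpha\gamma\le1\quad\text{or}\quad 1/\alpha\in\{0,1,2,\dots\},\tag{2.2}$$
*then $\mathcal R_n^{DP}\ge c\delta_n^{1+a}$.*

The first two bounds do not involve $\alpha$. The third, applied with $\alpha=\infty$, shows that under differential noise no margin gives a rate better than $\delta_n^{1+1/\bar\beta}$. Some restriction on $t_0$ is needed, since $\mathcal P$ is empty when $t_0$ is large.

## 3. Upper bounds

### 3.1. Estimation of $G_K^\eta$

We use a tensor dyadic decomposition, in the spirit of anisotropic wavelet thresholding [14]. If the noise is not ordinary smooth, take $p=1$. In block $i$, let $\chi$ be smooth and radial, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Define $\mathcal F[\varphi_{i,0}]=\chi$ and $\mathcal F[\varphi_{i,l}]=\chi(2^{-l}\cdot)-\chi(2^{1-l}\cdot)$ for $l\ge1$. For $j\in\{0,1,\dots\}^p$, set $\varphi_j=\bigotimes_i\varphi_{i,j_i}$, $N_j=2^{\sum d_ij_i}$ and
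$$\hat u_j(z)=\frac1n\sum_{k=1}^n\varphi_j(z-Z_k^{(1)})-\frac1m\sum_{k=1}^m\varphi_j(z-Z_k^{(2)}).$$
This is an unbiased estimator of $u_j=\varphi_j*u$. Our classifier is $\hat G=\{\hat u\ge0\}\cap K$, where
$$\hat u=\sum_{N_j\le n}\hat u_j\,\mathbf 1\Big\{|\hat u_j|>2\sqrt{N_j/n}\,\log^2n\Big\}.$$
It uses no parameter of $\mathcal P$, and nothing about $\eta$ except the blocks.

To remove logarithms in the ordinary smooth case, we also consider $\tilde G=\{\tilde u\ge0\}\cap K$, where
$$\tilde u=\sum_{j:\ \sqrt{N_j/n}\le b_j}\hat u_j,\qquad b_j=2^{-\gamma|j|_\infty-\sum\beta_ij_i}.$$

### 3.2. Transfer of the margin and upper bounds

We say that the *noisy margin holds with exponent* $\alpha'\ge0$ if
$$\sup_{\mathcal P}|\{z\in K:|u(z)|\le t\}|\le Ct^{\alpha'}\qquad\text{for all }t>0.\tag{3.1}$$
This is always true for $\alpha'=0$. For differential noise, put
$$\theta(\gamma)=\Big[(\beta_1+\lfloor\gamma\rfloor)\prod_{i=2}^p(\beta_i+\lfloor\gamma\rfloor+1)\Big]^{-1}.$$

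**Theorem 2.**

1. *For quasi-analytic noise, (3.1) holds with $\alpha'=1/k$, for an integer $k$ depending on $\eta$ and $\mathcal P$.*
2. *For differential noise, (3.1) holds for every $\alpha'<\min(a,\theta(\gamma))$.*
3. *For differential noise such that*
$$p=1\quad\text{or}\quad\gamma>1/\alpha+\bar\beta-\min_i\beta_i,\tag{3.2}$$
*it holds for every $\alpha'<a$. It also holds for $\alpha'=a$, except possibly when $\alpha=\infty$, or when $\gamma$ is an integer and $\alpha\gamma\le1$.*

Part 1 uses the Margin assumption only through $\sup_K|\nu|\ge t_0$. This is the sense in which the noise creates a margin.

**Theorem 3.** *Suppose that (3.1) holds.*

1. *For ordinary smooth noise, the expected excess risk of $\hat G$ is at most $C(\delta_n\log^{p+1}n)^{1+\alpha'}$, uniformly on $\mathcal P$. If $\beta_i\ne sd_i$ for all $i$, that of $\tilde G$ is at most $C\delta_n^{1+\alpha'}$.*
2. *If $\Phi$ decays faster than every power, in particular for quasi-analytic noise, the expected excess risk of $\hat G$ is at most $n^{-(1+\alpha')/2+o(1)}$, uniformly on $\mathcal P$.*

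Together, the three theorems give the main result.

**Corollary 1.** *Let $\alpha\in(0,\infty]$ and $\gamma>0$, and let $t_0$ be small enough.*

1. *Quasi-analytic noise gives fast rates for the direct problem. If $1/\Phi$ has no entire extension, quasi-analyticity is also necessary.*
2. *For ordinary smooth noise, $\mathcal R_n^{DP}=O(\delta_n^{1+\kappa})$ for some $\kappa>0$ if and only if $1/\Phi$ is a polynomial. Otherwise $\mathcal R_n^{DP}=\delta_n^{1+o(1)}$, and $\mathcal R_n^{DP}\asymp\delta_n$ if $\beta_i\neq sd_i$ for all $i$.*
3. *For differential noise, $\mathcal R_n^{DP}=\delta_n^{1+a+o(1)}$ whenever (2.2) holds together with either (3.2) or $a\le\theta(\gamma)$.*
4. *For differential noise with $d=1$ and $\alpha\gamma>1$, we have $\mathcal R_n^{DP}=\delta_n^{1+1/(j+\beta_1)+o(1)}$, where $j$ is the integer with $j\le1/\alpha<j+1$.*

For Gaussian noise, the shape of the clean Bayes rule can make $k$ explicit. Consider the subclass where $\nu\Pi\ge0$ on $\mathbb R^d$ for some nonzero polynomial $\Pi$ of degree at most $k$. There, (3.1) holds with $\alpha'=1/k$ (Section 5.2.1). A linear clean boundary therefore gives the rate $n^{-1+o(1)}$, however small $\alpha$ and $\gamma$ are.

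### 3.3. Comparison with the inverse problem

We take $\alpha=1$, the exponent of a transversal crossing of $f$ and $g$.

**Corollary 2.** *Let the noise be ordinary smooth with $p=1$ and $\beta_1=\beta$. Let $\alpha=1$, $\gamma\ge1$ and $t_0$ be small enough. Put $\gamma_c=\beta+2$ for differential noise and $\gamma_c=\beta$ otherwise. Then $\mathcal R_n^{DP}/\mathcal R_n^{IP}$ tends to $0$ polynomially if $\gamma<\gamma_c$, and to infinity polynomially if $\gamma>\gamma_c$.*

Neither problem dominates the other, which answers the question of [10]. For smooth densities, the loss of margin costs more than the deconvolution.

## 4. Conclusion

Table 1 collects the rates, up to factors $n^{o(1)}$. In the first three rows, $p=1$ and $D=2\gamma+2\beta+d$.

| Noise | Noisy margin exponent | $\mathcal R_n^{DP}$ |
|---|---|---|
| Ordinary smooth, not differential | $0$ | $n^{-(\gamma+\beta)/D}$ |
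| Differential, $\alpha\gamma\le1$ | $\frac{\alpha\gamma}{\gamma+\beta}$ | $n^{-(\gamma+\beta+\alpha\gamma)/D}$ |
| Differential, $1/\alpha=j\le\gamma$ an integer | $\frac1{j+\beta}$ | $n^{-\frac{\gamma+\beta}{D}\left(1+\frac1{j+\beta}\right)}$ |
| Symmetric stable, index below $1$ | $0$ | $n^{-1/2}$ |
| Quasi-analytic | at least $1/k$ | at most $n^{-(1+1/k)/2}$ |

*Table 1. Rates for the direct problem.*

Three points remain open. For differential noise in dimension $d\ge2$, outside the ranges of Corollary 1, we prove that the margin improves the exponent but do not determine by how much. For product noise, this is related to the best exponent in the sublevel estimate of [2]. Second, the integer $k$ in Theorem 2 is not explicit in general. Third, we do not decide whether fast rates hold for local noise that is neither differential nor quasi-analytic.

## 5. Proofs

The constants $c,C>0$ may change at each occurrence. The part of a multi-index $\mu$ in block $i$ is $\mu_i$. The deconvolution operator is
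$$Aw=\mathcal F^{-1}\big[\mathcal F[w]/\Phi\big].$$
It commutes with translations. We apply it to the space $\mathcal D$ of real $w\in C_c^\infty(\mathbb R^d)$ such that $\mathcal F[w](\xi)e^{N\omega(N\langle\xi\rangle)}$ is bounded for every integer $N\ge1$. This space is stable under translations, dilations and convolution with compactly supported integrable functions.

If the noise is not quasi-analytic, Lemma A.1 provides a probability density $\rho\in\mathcal D$. We put $\rho_r=r^{-d}\rho(\cdot/r)$. For differential noise, $A=P(\partial)$, where $P=\prod_iP_i$ and $P_i$ is a real polynomial of degree $\beta_i$ in the variables of block $i$.

### 5.1. Proof of Theorem 1

#### 5.1.1. Construction of a tie

**Proposition 5.1.** *If the noise is not local, there are $w\in\mathcal D$ and an open ball $B\subset K$ such that $\int w=0$, $w=0$ on $B$, and $Aw>0$ on $K$.*

*Proof.* The noise is not quasi-analytic, so Lemma A.1 applies. Consider the corners $\mathbf 0$ and $\mathbf 1=(1,\dots,1)$ of $K$. Suppose that, for each of these two points $x$, no $w\in\mathcal D$ vanishing near $x$ satisfies $Aw>0$ on $K$.

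The subspace $\{Aw|_K:w\in\mathcal D,\ x\notin\operatorname{supp}w\}$ of $C(K)$ then misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, it is annihilated by a probability measure on $K$. Let $\pi_x$ be the image of this measure under $y\mapsto x-y$, and set $T_xw=\pi_x*Aw$. If $z\notin\operatorname{supp}w$, then $w(\cdot+z-x)$ vanishes near $x$, and so $T_xw(z)=0$. Hence
$$\operatorname{supp}T_xw\subset\operatorname{supp}w,\qquad w\in\mathcal D.\tag{5.1}$$

The functions $T_x\rho_r$ have integral $1$, their supports shrink to the origin as $r\to0$, and
$$\pi_{\mathbf 1}*T_{\mathbf 0}\rho_r=\pi_{\mathbf 0}*T_{\mathbf 1}\rho_r .$$
The Titchmarsh–Lions theorem [6, Theorem 4.3.3] states that the convex hulls of the supports of compactly supported distributions add under convolution. Letting $r\to0$, we find that $\operatorname{supp}\pi_{\mathbf 0}$ and $\operatorname{supp}\pi_{\mathbf 1}$ have the same convex hull. The first lies in $-K$ and the second in $K$, so both equal $\{0\}$. Thus $T_{\mathbf 0}=A$. By (5.1) and Lemma A.1, the noise is local, a contradiction.

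Some $w\in\mathcal D$ therefore vanishes near a corner and satisfies $Aw>0$ on $K$. Replace it by $w-(\int w)\rho(\cdot-z)$. Since $A\rho$ tends to $0$ at infinity, both properties persist for large $|z|$. ∎

*Remark.* For $\alpha\le1$, the tie does not depend on the edge of $K$. Suppose that $1/\Phi$ is not entire, and fix any point $x_0$ and any compact set $K'$. For each $x$, some $w\in\mathcal D$ vanishing near $x_0$ has $Aw(x)\ne0$. Otherwise a translate of $A$ would preserve supports, and $1/\Phi$ would be entire. Finitely many such functions $Aw$ have no common zero near $K'$. By parametric transversality, $0$ is a regular value there of almost every linear combination of them. After correcting the integral as above, we obtain a tie near $x_0$ and margin exponent $1$ on all of $K'$.

#### 5.1.2. Proof of part 1

Fix a density $g_0$ with $c\langle x\rangle^{-d-1}\le g_0\le M/2$. Then $g_0*\eta\ge c\langle x\rangle^{-d-1}$ as well. Take $w$ and $B$ from Proposition 5.1, and a nonzero $\tilde w\in\mathcal D$ with zero integral and support in $B$. Set
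$$g=2c_0(|Aw|+|A\tilde w|)+c'g_0,\qquad f_\pm=g+c_0A(w\pm n^{-1/2}\tilde w),$$
where $c_0$ is small and $c'\in[1/2,1]$ normalizes $g$. For large $n$, we have $f_\pm-g\ge c$ on $K$. Both pairs are thus in $\mathcal P$ when $t_0$ is small.

Since $f_\pm\ge g_0/2$, the $\chi^2$ divergence between $f_+*\eta$ and $f_-*\eta$ is at most $C/n$. The Kullback divergence between the laws of the full data is then at most $C$. Hence the two error probabilities of any test sum to at least $e^{-C}/2$ [17, Chapter 2]. On $B$, the two functions $u$ equal $\pm c_0n^{-1/2}\tilde w$. The decision at each point where $\tilde w\neq0$ is therefore such a test. Integration over $B$ gives $\mathcal R_n^{DP}\ge cn^{-1/2}$.

#### 5.1.3. A hypercube, and proof of part 2

Let the noise be ordinary smooth and let $S=\{i:\beta_i<sd_i\}$. Write $x=(x',x'')$, where $x'\in\mathbb R^{d'}$ collects the blocks in $S$. Define $h$ by $h^{sd'}=\delta_n$. By (2.1),
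$$\delta_n=h^{\gamma+\sum_{i\in S}\beta_i},\qquad n\delta_n^2h^{d'}=1 .$$
Let $\phi\in C_c^\infty(\mathbb R^{d'})$ have zero integral, equal $1$ near $0$, and be supported in the ball of radius $1/16$. Let $W(x'')$ be a fixed smooth compactly supported function, with $W=1$ if $d'=d$.

Suppose that we are given a function $\nu_0$, possibly depending on $n$, with
$$\textstyle\int\nu_0=0,\qquad\|\nu_0\|_\gamma\le C,\qquad|\nu_0(x)|\le C\langle x\rangle^{-d-1}.\tag{5.2}$$
Choose $c_0$ small, and then $c_1$ small compared with $c_0$. Let $E\subset K$ be a measurable set on which
$$c_0|\nu_0*\eta|\le c_1\delta_n/2\quad\text{and}\quad W\ge1.\tag{5.3}$$
Put $E_k=\{x\in E:\phi((x'-k)/h)=1\}$. By averaging, there is a translate of $h\mathbb Z^{d'}$ over which $\sum_k|E_k|\ge c|E|$. Let $I$ be the set of its points with $E_k\ne\emptyset$. For $\sigma\in\{-1,1\}^I$, define
$$w_k(x)=c_1\delta_n\,\phi\Big(\frac{x'-k}h\Big)W(x''),\qquad\Psi_\sigma=A\sum_{k\in I}\sigma_kw_k,\qquad\nu_\sigma=c_0\nu_0+\Psi_\sigma .$$
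The $w_k$ have disjoint supports. Lemma A.2(c) gives, for every $\mu$,
$$|\partial^\mu\Psi_\sigma(x)|\le C_\mu c_1h^{\gamma-|\mu|}\langle x\rangle^{-d-1}.\tag{5.4}$$
In particular, $\|\Psi_\sigma\|_\gamma\le Cc_1$. So $f_\sigma=g_0+\nu_\sigma$ is a density, $f_\sigma\ge g_0/2$, and $(f_\sigma,g_0)$ satisfies the Plug-in assumption.

If $\sigma$ and $\sigma'$ differ only at $k$, the $\chi^2$ divergence between the noisy densities is at most $C\int w_k^2\le C/n$. By (5.3), $\sigma_k(\nu_\sigma*\eta)\ge c_1\delta_n/2$ on $E_k$. We now use Assouad's argument. The decision at a point of $E_k$ is a test of $\sigma_k$, and its error probability, averaged over $\sigma$, is at least $c$. Consequently,
$$\mathcal R_n^{DP}\ge c\,\delta_n|E|\quad\text{if all the }\nu_\sigma\text{ satisfy the Margin assumption.}\tag{5.5}$$

For part 2, take $\nu_0=Aw$ and $E=B$ from Proposition 5.1, with $W=1$ on the unit cube. Condition (5.2) follows from Lemma A.2(c). By (5.4), $\nu_\sigma\ge c$ on $K$. Hence $\mathcal R_n^{DP}\ge c\delta_n$.

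#### 5.1.4. Proof of part 3

Put $q=\bar\beta$, and choose a unit vector $e$ such that $Q(z)=P(ze)$ has degree $q$. Let $x_c$ be the center of $K$ and $y=e\cdot(x-x_c)$.

We shall construct functions of one variable with $Q(\partial)U=F$. The Cauchy data of $U$ at $0$ will be bounded, and $F$ will be bounded in $C^\gamma$ on bounded intervals, uniformly in $n$. The equation then bounds $U$ in $C^{\gamma+q}$ on bounded intervals. Multiply $U(y)$ by a fixed cutoff equal to $1$ near $K$, and cancel the integral with a multiple of a fixed bump supported off $K$. Call the result $u_0$. Then $\nu_0=P(\partial)u_0$ satisfies (5.2), and
$$\nu_0=F(y),\qquad\nu_0*\eta=U(y)\qquad\text{on }K.$$

If $d'<d$, let $\zeta$ be a complex zero of $\prod_{i\notin S}P_i$, and take $W=2\operatorname{Re}e^{\zeta\cdot(x''-x_c'')}$ near the unit cube. Then $\Psi_\sigma=0$ on $K$. In all cases, $W\ge1$ on a fixed ball $B\subset K$ centered at $x_c$.

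*The case $1/\alpha=j\le\gamma$, with $j$ an integer.* Take $F(y)=y^j$, and let $U$ have zero Cauchy data. Then $|U(y)|\le C|y|^{j+q}$. So (5.3) holds on $E=B\cap\{|y|\le c\delta_n^{1/(j+q)}\}$, whose measure is at least $c\delta_n^a$. By (5.4), $\partial_e^j\nu_\sigma\ge c_0/2$ on $K$. The Margin assumption follows, directly if $j=0$ and by (A.2) along lines otherwise. We conclude by (5.5).

*The case $\alpha\gamma\le1$.* Define $\lambda$ by $\lambda^{\gamma+q}=\delta_n$, and let $\psi(y)=(y(1-y))_+^\gamma$. Let $U_1$ vanish for $y\le0$ and solve $Q(\partial)U_1=\lambda^\gamma\psi(y/\lambda)$. On $[0,(q+1)\lambda]$, we have $|U_1|+\lambda|U_1'|\le C\delta_n$.

Let $z_1,\dots,z_q$ be the roots of $Q$, and let $T$ be the shift $Tv=v(\cdot-\lambda)$. The operator
$$\prod_{l=1}^q(1-e^{z_l\lambda}T)=\sum_{l=0}^qa_lT^l$$
has real coefficients, with $a_l\to(-1)^l\binom ql$ as $\lambda\to0$. It annihilates the solutions of $Q(\partial)v=0$, as in the construction of exponential B-splines. Hence $U_2=\sum_la_lT^lU_1$ is supported in $[0,(q+1)\lambda]$, and
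$$Q(\partial)U_2=\lambda^\gamma\sum_{l=0}^qa_l\,\psi(y/\lambda-l).$$

Let $N=\lceil\lambda^{\alpha\gamma-1}\rceil$ and $H=N(q+1)\lambda\asymp\lambda^{\alpha\gamma}$. Let $U_3$ vanish on $[0,H]$ and solve $Q(\partial)U_3=\operatorname{dist}(y,[0,H])^\gamma$. Let $U_0$ be a fixed real solution of $Q(\partial)U_0=0$ with $U_0(0)=1$. Set
$$U=\sum_{l=0}^{N-1}T^{l(q+1)}U_2+U_3-U_2(\lambda/2)\,U_0 .$$
Then $F=Q(\partial)U$ has the required regularity, and
$$|F(y)|\ge c\operatorname{dist}(y,\lambda\mathbb Z\cap[0,H])^\gamma.$$
The $r$-neighborhood of $\lambda\mathbb Z\cap[0,H]$ has length at most $C\lambda^{\alpha\gamma-1}r$ for $r\le\lambda$, and at most $H+2r$ for $\lambda\le r\le1$. Both are $O(r^{\alpha\gamma})$, since $\alpha\gamma\le1$. Therefore
$$|\{x\in K:|F(y)|\le t\}|\le Ct^\alpha.\tag{5.6}$$

At the points $y_l=l(q+1)\lambda+\lambda/2$, $0\le l<N$, we have $U(y_l)=O(H\delta_n)=o(\delta_n)$. Moreover, $|U'|\le C\delta_n/\lambda$ on $[0,H]$. For a small $c_2\le1/8$ and large $n$, (5.3) thus holds on
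$$E=B\cap\bigcup_l\{|y-y_l|\le c_2\lambda\},\qquad\text{and}\qquad|E|\ge cN\lambda\ge c\delta_n^a .$$

It remains to check the margin of $\nu_\sigma$. If $d'<d$, then $\nu_\sigma=c_0F(y)$ on $K$. If $d'=d$, then $h=\lambda$, and $\Psi_\sigma$ is supported in the strips $|y-y_l|\le\lambda/4$. There $|F|\ge c\lambda^\gamma$, so (5.4) gives $|\nu_\sigma|\ge c_0|F(y)|/2$ on $K$. In both cases, (5.6) and (5.5) complete the proof. ∎

### 5.2. Proof of Theorem 2

#### 5.2.1. Quasi-analytic noise

The slope of $\omega(e^x)$ tends to infinity, since otherwise $\int\omega(r)r^{-2}dr$ would converge. So $\Phi$ decays faster than every power, and $M_k=\int\langle\xi\rangle^k|\Phi|$ is a finite log-convex sequence.

For large $r$, let $\lambda$ be a subgradient of $\omega(e^x)$ at $\log r$. Then $e^{-\omega(t)}\le e^{-\omega(r)}(r/t)^\lambda$ for all $t\ge1$. For the integer $k\in(\lambda-d-2,\lambda-d-1]$, this gives $M_k\le Ce^{-\omega(r)}r^\lambda$. Hence $\sup_kr^k/M_k\ge ce^{\omega(r)}r^{-d-2}$, and
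$$\int_1^\infty\log\Big(\sup_k\frac{r^k}{M_k}\Big)\frac{dr}{r^2}=\infty .$$
Under this condition, the Denjoy–Carleman theorem [15, Theorem 19.11] states that a function on $\mathbb R$ whose $k$th derivative is bounded by $CM_k$ for every $k$ cannot vanish to infinite order unless it is zero.

For $v\in L^1$ and $|e|=1$, we have $|\partial_e^k(v*\eta)|\le\|v\|_{L^1}M_k$. If $v*\eta$ vanishes to infinite order at a point, it therefore vanishes on every line through that point. Since $\Phi$ has no zero, $v=0$.

We claim that, for some $k\ge1$ and $c>0$,
$$\max_{0\le l\le k,\ |e|=1}|\partial_e^lu(z)|\ge c\qquad\text{for all }z\in K\text{ and }(f,g)\in\mathcal P.\tag{5.7}$$
Otherwise there are $\nu_k$ and $z_k$ for which this maximum is at most $1/k$. Along a subsequence, $z_k\to z$ and $\nu_k\to\nu$ locally uniformly. The limit is integrable by Fatou's lemma. It is nonzero because the Margin assumption forces $\sup_K|\nu_k|\ge t_0$. By dominated convergence, $\nu_k*\eta\to\nu*\eta$ pointwise. The uniform derivative bounds make all derivatives converge locally uniformly. So $\nu*\eta$ vanishes to infinite order at $z$, a contradiction.

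The derivatives of $u$ up to order $k+1$ are uniformly bounded. By (5.7), each $z\in K$ is the center of a ball of fixed radius on which some $|\partial_e^lu|$, $l\le k$, is at least $c/2$. Apply (A.2) along lines in each ball (the case $l=0$ is immediate), and cover $K$ by boundedly many balls. This proves part 1.

For the Gaussian statement after Corollary 1, run the same argument with $k$ fixed and with normalized polynomials converging to some $\Pi\ne0$. The function $\Pi(x)\eta(z-x)$ is a linear combination of the $\partial^\mu\eta(z-x)$, $|\mu|\le k$. If the corresponding derivatives of $\nu*\eta$ vanish at $z$, then $\int\nu(x)\Pi(x)\eta(z-x)\,dx=0$. Since $\nu\Pi\ge0$, this forces $\nu=0$.

#### 5.2.2. Differential noise

**Proposition 5.2.** *Let $P$ have degree at most $\beta_i\ge1$ in block $i$, and let $\nu=P(\partial)u$ satisfy the Margin assumption with $\alpha<\infty$. Suppose that $\|\partial^\mu u\|_{\gamma'}\le C$ whenever $|\mu_i|\le\beta_i$ for all $i$. If*
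$$\alpha':=\frac{\alpha\gamma'}{\gamma'+\bar\beta}<\theta(\gamma'),$$
*then $|\{z\in K:|u(z)|\le t\}|\le Ct^{\alpha'}$.*

*Proof.* Let $\ell=\lfloor\gamma'\rfloor$. We attach to each point the scale
$$r(x)=\max\Big\{|\partial^{\mu+\kappa}u(x)|^{1/(\gamma'-|\kappa|)}:\ |\mu_i|\le\beta_i\text{ for all }i,\ |\kappa|\le\ell\Big\}\le C .$$
Write $r=r(x)$. For $\tau\le1$ and $|y-x|\le\tau r$, Taylor's formula gives, for all these $\mu$ and $\kappa$,
$$|\partial^{\mu+\kappa}u(y)-\partial^{\mu+\kappa}u(x)|\le C\tau^{\gamma'-\ell}r^{\gamma'-|\kappa|}.\tag{5.8}$$
In particular,
$$|\nu(y)|\le Cr(x)^{\gamma'}\qquad\text{if }|y-x|\le r(x).\tag{5.9}$$

Suppose that $r>0$. Let $(\mu,\kappa)$ attain the maximum, and put $m_i=|\mu_i|+|\kappa_i|$. Powers of linear forms span the homogeneous polynomials of a given degree. So there are unit vectors $e_i$, one in each block, such that
$$|\partial_{e_1}^{m_1}\cdots\partial_{e_p}^{m_p}u(x)|\ge cr^{\gamma'-|\kappa|}.$$
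This derivative is a bounded combination of the $\partial^{\mu'+\kappa'}u$ with $|\mu'_i|=|\mu_i|$ and $|\kappa_i'|=|\kappa_i|$. By (5.8), half of the lower bound persists on a cube of side $cr$ centered at $x$, with the $e_i$ among its axes.

After rescaling this cube to unit size, the mixed derivative is at least $cr^{\gamma'+|\mu|}\ge cr^{\gamma'+\bar\beta}$ in absolute value. Fix $\vartheta\in(\alpha',\theta(\gamma'))$. Since $m_i\le\beta_i+\ell$, Lemma A.3 and Fubini's theorem give, for a fixed $\tau_0\in(0,1)$,
$$|\{|u|\le t\}\cap B(x,\tau_0r)|\le Cr^d\big(t/r^{\gamma'+\bar\beta}\big)^\vartheta.\tag{5.10}$$

Let $K_R=\{x\in K:R<r(x)\le2R\}$, and take a maximal $\tau_0R$-separated subset of $K_R$. The balls of radius $\tau_0R/2$ around its points are disjoint. Each meets $K$ in measure at least $cR^d$, and $|\nu|\le CR^{\gamma'}$ on each by (5.9). The Margin assumption bounds their number by $CR^{\alpha\gamma'-d}$. The doubled balls cover $K_R$, so (5.10) yields
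$$|\{|u|\le t\}\cap K_R|\le CR^{\alpha\gamma'}\big(t/R^{\gamma'+\bar\beta}\big)^\vartheta .$$

The total power of $R$ is negative. With $R_0=t^{1/(\gamma'+\bar\beta)}$, the sum over $R=2^lR_0$, $l\ge0$, is thus at most $CR_0^{\alpha\gamma'}=Ct^{\alpha'}$. The remaining set $\{x\in K:r(x)\le R_0\}$ obeys the same bound, by (5.9) and the Margin assumption. ∎

The Margin assumption persists when $\alpha$ is decreased. For part 2, given $0<\alpha'<\min(a,\theta(\gamma))$, choose $\gamma'<\gamma$ and a finite $\alpha_1\le\alpha$ with $\alpha_1\gamma'/(\gamma'+\bar\beta)=\alpha'$. Since $\theta(\gamma')\ge\theta(\gamma)$, Proposition 5.2 applies, by Lemma A.2(b).

For part 3, apply the proposition with all coordinates in a single block of degree $\bar\beta$. Its condition becomes $\alpha'<1/(\bar\beta+\lfloor\gamma'\rfloor)$, which holds whenever $\alpha\gamma'\le1$. Under (3.2), Lemma A.2(b) supplies the required regularity for:

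* $\gamma'=1/\alpha$, if $1<\alpha\gamma<\infty$;
* $\gamma'=\gamma$, if $\alpha\gamma\le1$ and $\gamma$ is not an integer;
* every $\gamma'<\gamma$, if $\alpha\gamma\le1$ and $\gamma$ is an integer.

In the last two cases, (3.2) forces $p=1$. For $\alpha=\infty$, use arbitrarily large finite exponents. ∎

### 5.3. Proof of Theorem 3

We have $\|\varphi_j\|_\infty+\int\varphi_j^2\le CN_j$, and the observed densities are bounded by $M$. For $N_j\le n$, Bernstein's inequality gives
$$\|\hat u_j(z)-u_j(z)\|_{\psi_1}\le C\sqrt{N_j/n},\tag{5.11}$$
where $\|\cdot\|_{\psi_1}$ is the sub-exponential norm. For ordinary smooth noise, $\|u_j\|_\infty\le Cb_j$ by Lemma A.2(a). Put
$$\Delta_n=\sum_j\min\big(b_j,\sqrt{N_j/n}\big).$$
By (2.1), $b_j=N_j^{-s}2^{-e(j)}$, where
$$e(j)=\sum_{i\in S}(sd_i-\beta_i)(|j|_\infty-j_i)+\sum_{i\notin S}(\beta_i-sd_i)j_i\ge0 .$$
At most $(v+1)^{p-1}$ indices have $N_j=2^v$. Hence $\Delta_n\le C\delta_n\log^{p-1}n$.

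Suppose that $\beta_i\ne sd_i$ for all $i$. Group the indices according to $y=j-|j|_\infty\mathbf 1_S\in\mathbb Z^p$. Within a group, $e(j)$ is a constant $e_y\ge c|y|$, and the $N_j$ are distinct. The group contributes at most
$$\sum_{v\in\mathbb Z}\min\big(2^{-e_y-sv},\,2^{v/2}n^{-1/2}\big)\le C2^{-e_y/(2s+1)}\delta_n .$$
Summing over $y$ gives $\Delta_n\le C\delta_n$. By (5.11), $\|\tilde u(z)-u(z)\|_{\psi_1}\le C\delta_n$.

We conclude as in [1]. A wrong decision at $z$ requires $|\tilde u(z)-u(z)|\ge|u(z)|$. Decomposing dyadically in $|u|/\delta_n$ and using (3.1),
$$\mathbb E\int_{\tilde G\Delta G_K^\eta}|u|\le C\int_K|u|e^{-c|u|/\delta_n}\le C\delta_n^{1+\alpha'}.\tag{5.12}$$

For $\hat G$, fix $z$. Outside an event of probability $Ce^{-c\log^2n}$, each error in (5.11) is at most $\sqrt{N_j/n}\log^2n$. Each thresholded term then differs from $u_j(z)$ by at most $3\min(|u_j(z)|,\sqrt{N_j/n}\log^2n)$. The omitted terms sum to at most $C\Delta_n$. Therefore $|\hat u(z)-u(z)|\le C\Delta_n\log^2n$, and (3.1) bounds the expected excess risk by
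$$C(\Delta_n\log^2n)^{1+\alpha'}+Ce^{-c\log^2n}.$$
This proves part 1.

If $\Phi$ decays faster than every power, Fourier inversion gives $\|u_j\|_\infty\le C_sN_j^{-s}$ for every $s$. The same argument, with $s$ arbitrarily large, proves part 2. ∎

### 5.4. Proofs of the corollaries

*Corollary 1.* Parts 1 to 3 follow from Theorems 1 to 3 and Lemma A.1. For part 4, we may assume $\alpha<\infty$. Put $\gamma_1=\min(j+1,\gamma)>1/\alpha$, and note that $j\le\lfloor\gamma\rfloor$.

Suppose that $\max_{l\le j}|\nu^{(l)}(x)|\le\tau\le1$ at some $x\in K$. Then $|\nu|\le C\tau$ on a subinterval of $K$ of length $c\tau^{1/\gamma_1}$. The Margin assumption gives $\tau^{1/\gamma_1}\le C\tau^\alpha$, so $\tau\ge c$. By equicontinuity and (A.2), the Margin assumption then holds with exponent $1/j$ and a smaller $t_0$. Conversely, exponent $1/j$ implies exponent $\alpha$. Part 3, applied with $1/j$, gives the claim. ∎

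*Corollary 2.* Put $D=2\gamma+2\beta+d$ and $h=n^{-1/D}$. We first check that $\mathcal R_n^{IP}\asymp h^{2\gamma}$, by combining the standard arguments of [1] and [5]. The lower bound of [10] concerns a different dominating measure and does not apply here.

For the upper bound, estimate $\nu$ by $\sum_{2^j\le1/h}A\hat u_j$. By (A.1), the analogue of (5.11) holds with an extra factor $2^{j\beta}$, and $\|\varphi_j*\nu\|_\infty\le C2^{-j\gamma}$. The pointwise error thus has $\psi_1$ norm at most $Ch^\gamma$. The argument of (5.12) gives $Ch^{2\gamma}$.

For the lower bound, let $\nu_0\in C_c^\infty$ have zero integral and equal $x_1-1/2$ on $K$. Take $\nu_\sigma=c_0\nu_0+\sum_k\sigma_k\psi_k$, with $\psi_k=c_1h^\gamma\phi((\cdot-k)/h)$. Here $\phi$ is as in Section 5.1.3 and has, in addition, vanishing moments up to order $\beta+d+2$. Since $\gamma\ge1$, we have $\partial_1\nu_\sigma\ge c_0/2$ on $K$, which gives the margin. For $|\mu|\le d+1$,
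$$\big|\partial^\mu\{\mathcal F[\phi](h\xi)\Phi(\xi)\}\big|\le Ch^\beta\langle h\xi\rangle^{-d}.$$
By Plancherel's identity, the $\chi^2$ divergence between neighbors is at most
$$C\int\langle x\rangle^{d+1}(\psi_k*\eta)^2\,dx\le Ch^D=C/n.$$
The argument leading to (5.5), with $E=K\cap\{|x_1-1/2|\le ch^\gamma\}$, gives $\mathcal R_n^{IP}\ge ch^{2\gamma}$.

By Corollary 1, $\mathcal R_n^{DP}\asymp h^{\gamma+\beta}$ for non-differential noise, and $\mathcal R_n^{DP}=h^{(\gamma+\beta)(\beta+2)/(\beta+1)+o(1)}$ for differential noise. These exponents exceed $2\gamma$ by $\beta-\gamma$ and by $\beta(\beta+2-\gamma)/(\beta+1)$, respectively. ∎

## Appendix

The first lemma combines Ingham's construction [7] with a quantitative form of the usual proof of Wiener's lemma.

**Lemma A.1.** *Suppose that the noise is not quasi-analytic.*

(a) *The space $\mathcal D$ contains a probability density.*

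(b) *For $w\in\mathcal D$, the function $Aw$ is real and integrable, and $(Aw)*\eta=w$. It is smooth and tends to $0$ at infinity, together with all its derivatives.*

(c) *The noise is local if and only if $\operatorname{supp}Aw\subset\operatorname{supp}w$ for all $w\in\mathcal D$. In that case $1/\Phi$ has an entire extension. Ordinary smooth noise is local if and only if it is differential.*

*Proof.* (a) Choose constants $C_N$ so large that $\omega^*(r)=\sum_{N\ge1}(N\omega(Nr)-C_N)_+$ satisfies $\int_1^\infty\omega^*(r)r^{-2}dr<\infty$. For $l\ge1$, let $r_l=\inf\{r\ge1:\omega^*(r)\ge l\}$. Then $\sum_l1/r_l$ is at most this integral.

A sum of independent uniform variables on the intervals $[-e/r_l,e/r_l]$ is therefore bounded. In its characteristic function at $t$, each factor with $r_l\le|t|$ has modulus at most $1/e$. So the product has modulus at most $e^{1-\omega^*(|t|)}$ for $|t|\ge1$. The joint density of $d$ independent copies belongs to $\mathcal D$.

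(b) Convexity gives $\omega(r)\ge c\log r-C$. So $\mathcal F[w]/\Phi$ decays faster than every power, and only the integrability of $Aw$ needs proof. Let $\|F\|_*$ be the total variation of the measure with Fourier transform $F$. This norm is submultiplicative, and invariant under translations and dilations of $F$. For a smooth cutoff $\chi$ equal to $1$ on $[-1,1]^d$,
$$\|(\Phi-\Phi(\xi_0))\,\chi((\cdot-\xi_0)/r)\|_*\le C\,\mathbb E\min(1,r|\varepsilon|)\le Cr^{q_0}.$$
If this is at most $|\Phi(\xi_0)|/2$, a Neumann series shows that $1/\Phi$ agrees on $\xi_0+[-r,r]^d$ with a function of norm at most $2/|\Phi(\xi_0)|$.

Let $\zeta_k=\zeta(\cdot-k)$, $k\in\mathbb Z^d$, be a smooth partition of unity with $\operatorname{supp}\zeta\subset[-1,1]^d$. Let $m_k$ be the minimum of $|\Phi|$ on $k+[-2,2]^d$. Split $\zeta_k$ further, using the same partition dilated to scale $r=cm_k^{1/q_0}$. There are $O(r^{-d})$ pieces, so
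$$\|\zeta_k\mathcal F[w]/\Phi\|_*\le Cm_k^{-1-d/q_0}\|\zeta_k\mathcal F[w]\|_* .$$
Let $s_k$ be the maximum of $|\mathcal F[w]|$ on $\operatorname{supp}\zeta_k$. The inverse transform of $\zeta_k\mathcal F[w]$ is bounded both by $Cs_k$ and by $C\langle x\rangle^{-2d-2}$. Hence $\|\zeta_k\mathcal F[w]\|_*\le Cs_k^{1/2}$. The resulting series in $k$ converges, by the definition of $\mathcal D$ and the Noise assumption.

(c) Necessity follows from (b). Conversely, let $v\in L^1$ and suppose that $v*\eta$ has compact support. Then $v*\eta*\rho_r\in\mathcal D$, so $v*\rho_r=A(v*\eta*\rho_r)$ is supported within distance $Cr$ of $\operatorname{supp}(v*\eta)$. Let $r\to0$.

If the noise is local, $\mathcal F[A\rho_r]/\mathcal F[\rho_r]$ extends $1/\Phi$ holomorphically to a complex ball of radius $c/r$, for every $r$. If it is also ordinary smooth, the tempered distribution $\mathcal F^{-1}[1/\Phi]=\lim_{r\to0}A\rho_r$ is supported at the origin, so $1/\Phi$ is a polynomial. Finally, differential operators do not enlarge supports. ∎

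**Lemma A.2.** *Let the noise be ordinary smooth and $\|\nu\|_\gamma\le L$.*

(a) *For every $\mu$, $\|\partial^\mu u_j\|_\infty\le C_\mu b_j2^{\sum|\mu_i|j_i}$.*

(b) *We have $\|\partial^\mu u\|_{\gamma'}\le C$ in each of these cases:*

* *$\gamma'<\gamma$ and $|\mu_i|\le\beta_i$ for all $i$;*
* *$\gamma'<\gamma+\min_i\beta_i-\bar\beta$ and $|\mu|\le\bar\beta$;*
* *$p=1$, $\gamma'=\gamma$ is not an integer, and $|\mu|\le\beta_1$.*

(c) *Let $h_i\in(0,1]$. If $w$ is smooth, supported in a fixed ball, and $\|\partial^\mu w\|_\infty\le C_\mu\prod_ih_i^{-|\mu_i|}$ for all $\mu$, then*
$$|\partial^\mu Aw(x)|\le C'_\mu\langle x\rangle^{-d-1}\prod_ih_i^{-\beta_i-|\mu_i|}.$$

*Proof.* Suppose that $|\partial^\kappa F(\xi)|\le C_\kappa\langle\xi\rangle^{q-|\kappa|}$ on $\mathbb R^{d_i}$ for all $\kappa$. Rescaling and integration by parts give
$$\big|\mathcal F^{-1}[F\,\mathcal F[\varphi_{i,l}]](x)\big|\le C_N2^{l(q+d_i)}\langle2^lx\rangle^{-N}\qquad\text{for all }N.\tag{A.1}$$
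For $l\ge1$, all moments of this kernel vanish.

(a) Apply (A.1) to $F=(i\xi_i)^{\mu_i}\Phi_i$ in each block. This suffices for $j=0$. Otherwise, subtract from $\nu$ its Taylor polynomial in a block where $j_i=|j|_\infty$. The vanishing moments give the additional factor $2^{-\gamma|j|_\infty}$.

(b) Let $\tilde\gamma=\gamma$ in the first and third cases, and $\tilde\gamma=\gamma+\min_i\beta_i-\bar\beta$ in the second. By (a), $v_l=\sum_{|j|_\infty=l}\partial^\mu u_j$ satisfies
$$\|\partial^\kappa v_l\|_\infty\le C_\kappa(1+l)^{p-1}2^{-l(\tilde\gamma-|\kappa|)}.$$
Bound the increments of $\partial^\kappa v_l$, $|\kappa|=\lfloor\gamma'\rfloor$, by the mean value theorem when $2^l|x-y|\le1$, and by the sup norm otherwise. Summing over $l$ proves the claim.

(c) Apply (A.1) to $F=1/\Phi_i$, with $q=\beta_i$. In each block with $2^{j_i}h_i>1$, divide the multiplier by $|\xi_i|^{2N}$ and let the corresponding power of the Laplacian act on $w$. This gives
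$$|A\varphi_j*\partial^\mu w(x)|\le C\langle x\rangle^{-d-1}\prod_ih_i^{-|\mu_i|}2^{j_i\beta_i}\min\big(1,(2^{j_i}h_i)^{-2N}\big).$$
Take $2N>\max_i\beta_i$ and sum over $j$. ∎

We use the classical van der Corput sublevel estimate (see [2]): if $v$ is $C^k$ on an interval, $k\ge1$, and $|v^{(k)}|\ge1$ there, then
$$|\{|v|\le t\}|\le C_kt^{1/k}.\tag{A.2}$$
Its multidimensional version is due to [2]. We include the proof in order to record an exponent.

**Lemma A.3.** *Let $0\le m_i\le M_i$ be integers, with $M_1\ge1$. Let $v$ have continuous derivatives $\partial^\mu v$, $\mu\le m$, on $[0,1]^p$, with $|\partial^mv|\ge1$. Then $|\{|v|\le t\}|\le Ct^\vartheta$ for every $0<\vartheta<[M_1\prod_{i\ge2}(M_i+1)]^{-1}$, where $C$ does not depend on $v$.*

*Proof.* For $p=1$, this follows from (A.2), and is trivial if $m_1=0$. Let $\vartheta<1$ be an admissible exponent for the first $p-1$ variables. Put $k=m_p$, $E=\{|v|\le t\}$ and $E_y=\{x':(x',y)\in E\}$.

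Consider the divided difference of $v$ in the last variable at distinct points $y_0,\dots,y_k$. By the mean value theorem, its derivative of order $(m_1,\dots,m_{p-1})$ is at least $1/k!$ in absolute value. On $\bigcap_jE_{y_j}$, the divided difference itself is bounded by $t\sum_j\prod_{l\ne j}|y_j-y_l|^{-1}$. Jensen's inequality and the induction hypothesis give
$$|E|^{k+1}\le\int_{[0,1]^{k+1}}\Big|\bigcap_jE_{y_j}\Big|\,dy\le Ct^\vartheta\sum_j\int_{[0,1]^{k+1}}\prod_{l\ne j}|y_j-y_l|^{-\vartheta}\,dy\le Ct^\vartheta .$$
Since $|E|\le1$ and $k\le M_p$, the claim follows. ∎
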